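# CONDITIONAL INDEPENDENCE AND EMBEDDED MULTIVALUED DEPENDENCY HAVE NO FINITE CHARACTERIZATION RELATIVE TO EACH OTHER

Claude

*Autonomous unpublished manuscript*

**Key words:** Conditional-independence relation, Embedded multivalued dependency, Quasi-uniform distribution, Undecidability

## ABSTRACT

We study the dependency models that arise both from conditional independence in a finite-valued random vector and from embedded multivalued dependency in a database relation. For at most four variables, every such common model comes from a quasi-uniform vector. For five or more, some common model is not realized by any distribution together with its support. When the number of variables is unrestricted, no finite system of inference rules and no algorithm singles out the common models within either class. This follows from a splicing result: from any two models one can compute a third, which is probabilistic iff the first is, and relational iff the second is.

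## INTRODUCTION

A set of triplets ⟨A, B, C⟩ may be the conditional-independence relation (CIR) of a finite-valued random vector. It may also be the set of embedded multivalued dependencies (EMVDs) of a database relation. Studený [15, §6] showed that neither class of models contains the other. He also noted one source of agreement: if all marginals of a distribution are uniform on their supports, its CIR equals the set of EMVDs of its support. Such distributions are now called *quasi-uniform* [3].

Our question concerns the overlap of the two classes:

> *Which models are common to both theories? Does quasi-uniformity account for all of them? If not, can they be recognized among the models of one theory, say by finitely many further rules?*

Quasi-uniformity accounts for all common models exactly when there are at most four variables. With five variables, a model can have realizations of both kinds although no distribution shares it with its own support.

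For an unrestricted number of variables, the last question has a negative answer in both directions. It is undecidable whether a model known to come from a finite relation is a CIR, and whether a model known to be a CIR comes from a relation. It is also undecidable whether a model known to be common is quasi-uniform.

Two constructions give these negative results, and each works in both theories at once. The first expresses a disjunction of implications by one implication. The second converts an implication into one completely specified model, realizable exactly when the implication fails.

Section 1 reviews earlier work and Section 2 fixes notation. The two constructions occupy Section 3 and are applied in Section 4. Section 5 settles the cases of four and five variables, and Section 6 contains closing remarks.

## 1 HISTORY OF THE PROBLEM

Finite characterizations were ruled out by Sagiv and Walecka [14] for EMVDs and by Studený [15] for CIRs. The implication problems later proved undecidable. Herrmann [7] showed this for EMVDs, and Li [10] and Kühne and Yashfe [8] for conditional independence. Each of these theorems concerns one theory alone. They leave open whether the two theories differ only by a few rules, such as the two separating rules of [15].

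Wong, Butz and Wu [16] compared the theories on decidable classes of statements, and Hannula [6] treated both as cases of independence over a semiring. The passage between a distribution and its support is studied in team semantics [1], [2]. One question there is whether a *given* relation supports a suitable distribution. Proposition 3 below excludes all relations with a given model.

The CIRs on four variables were classified by Matúš and Studený [13] and Matúš [12]. Section 5 uses their way of rewriting Ingleton's inequality. We identify the relational models among these CIRs and give them quasi-uniform realizations.

Two further devices are borrowed. Removing unwanted triplets by parity vectors comes from [15, Lemma 2]. Expressing functional dependence through duplicated variables was used in [7] and [9]. Our addition is to confine the duplication to small sets of variables, on which the truth value of every statement is known beforehand.

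## 2 BASIC DEFINITIONS

We keep the terminology of [15]. For a finite index set N, let T(N) be the set of triplets of pairwise disjoint subsets of N. Subsets of T(N) are *(dependency) models*. A triplet ⟨A, B, C⟩ has *context* A∪B∪C, and is *trivial* if A or B is empty. The *elementary* triplet ⟨{i}, {j}, C⟩ is written ij|C and identified with ji|C. We often omit braces and union signs.

A *vector* ξ = [ξ_i], i∈N, is a family of functions on a nonempty set Ω, with subvectors ξ_A. For functions X, Y, Z on Ω, the statement X ⊥ Y | Z has two readings.

- In the *probabilistic* reading, Ω is finite and carries a strictly positive probability. The statement means conditional independence.
- In the *relational* reading, it means that whenever the values (x, z) and (y, z) occur, so does (x, y, z). For disjoint subvectors this is an EMVD in the range of ξ.

The model of ξ consists of the triplets ⟨A, B, C⟩ with ξ_A ⊥ ξ_B | ξ_C. Let CIR, DB and DB_f be the classes of models of random vectors, of arbitrary relations and of finite relations. Members of CIR ∩ DB are *common* models.

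A model is *jointly realizable* if it is the model of one random vector in both readings. A random vector is *quasi-uniform* if each subvector is uniformly distributed on its range; its model is then called quasi-uniform too. Probabilistic independence implies relational independence, and for subvectors of a quasi-uniform vector the converse holds. Thus

quasi-uniform ⇒ jointly realizable ⇒ member of CIR ∩ DB_f.

Write X ≤ Y if X is a function of Y, and call X and Y *equivalent* if also Y ≤ X. The *meet* X∧Y is the finest common function of X and Y. It does not depend on the reading.

In both readings ⊥ is symmetric and respects equivalence, X ⊥ Y | Z holds if Y ≤ Z, and

(2.1) X ⊥ (Y, W) | Z iff X ⊥ Y | Z and X ⊥ W | (Y, Z);

(2.2) X ⊥ X | Z iff X ≤ Z.

By (2.1), the model of a vector is determined by its elementary triplets.

The *product* of two vectors is formed coordinatewise on Ω×Ω′, with the product measure in the probabilistic reading. Its model is the intersection of their models. Products preserve finiteness and quasi-uniformity.

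For D ⊂ N with card D ≥ 2, the *parity vector* on D is uniform on the binary strings of even weight on D, and constant elsewhere. It is quasi-uniform, and

(2.3) it violates ⟨A, B, C⟩ iff D ⊂ A∪B∪C and D meets both A and B.

An *implication* over N is a pair Σ → u with Σ ⊂ T(N) and u ∈ T(N). It is *valid* in a class if every model of the class over N that contains Σ contains u. A *counterexample* is a vector satisfying Σ and violating u. A □-*rule* in the sense of [15] is an arbitrary family of implications with a fixed number of antecedents.

We need two implications over {1, 2, 3, 4} from [15, Examples 3 and 4]:

ρ_P: {12|34, 34|1, 34|2, 12|∅} → 34|∅,

ρ_R: {12|34, 34|1, 34|2} → 34|12.

The first is valid in CIR and invalid in DB_f. The second is valid in DB and invalid in CIR.

## 3 AUXILIARY RESULTS

In this section 𝒦 is any of the classes CIR, DB and DB_f. None of the constructed implications or models depends on 𝒦. The first lemma is standard; its part a) is the double Markov property [4].

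**Lemma 1.** *In both readings the following hold.*

a) *If X ⊥ Z | Z′ and X ⊥ Z′ | Z, then X ⊥ (Z, Z′) | Z∧Z′.*

b) *Let Y ≤ Z, Z ⊥ X | Y and X₁, X₂, X₃ ≤ X. Replacing Z by Y changes the truth value of neither (Z, X₃) ⊥ X₁ | X₂ nor X₁ ⊥ X₂ | (Z, X₃).*

**Proof.** a) Consider the conditional law of X given (Z, Z′), or its set of possible values. This is a function of Z and also of Z′, hence of Z∧Z′.

b) By (2.1), Z ⊥ X₁ | (Y, X₂, X₃) and Z ⊥ X₁ | (Y, X₃). The former gives the first claim. Together they show that both versions of the second statement are equivalent to X₁ ⊥ (X₂, Z) | (Y, X₃). △

**Lemma 2.** *From implications ρ₁, ρ₂ one can compute implications ρ₁ & ρ₂ and ρ₁ ∨ ρ₂. The first is valid in 𝒦 iff both ρ₁ and ρ₂ are. The second is valid in 𝒦 iff at least one of them is.*

**Proof.** Let ρ_m be Σ_m → ⟨A_m, B_m, C_m⟩ over N_m, with N₁ and N₂ disjoint.

**I** Define ρ₁ & ρ₂ as

Σ₁ ∪ Σ₂ ∪ {⟨N₁, N₂, ∅⟩} → ⟨A₁A₂, B₁B₂, C₁C₂⟩.

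Under the added antecedent, the consequent holds iff both original consequents hold. A counterexample to either ρ_m extends by constants to a counterexample to ρ₁ & ρ₂. ⊗

**II** Define ρ₁ ∨ ρ₂ as

Σ₁ ∪ Σ₂ ∪ {⟨A₁, N₂, B₁C₁⟩, ⟨A₂, N₁, B₂C₂⟩} → ⟨A₁, A₂, C₁C₂⟩.

If ρ₁ is valid, the antecedents give ⟨A₁, B₁, C₁⟩. By (2.1) they then give ⟨A₁, N₂, C₁⟩, and hence the consequent. The case of ρ₂ is symmetric. ⊗

**III** If both ρ_m are invalid in CIR, so is ρ₁ ∨ ρ₂.

Indeed: let P_m be the distribution of a counterexample. Choose a value a_m of the A_m-coordinates such that

$$f_m(x)=P_m(a_m\mid x_{B_mC_m})-P_m(a_m\mid x_{C_m})$$

is not identically zero on the support. We have |f_m| ≤ 1, and f_m has conditional mean zero given the C_m-coordinates. Therefore

$$P(x,y)=P_1(x)\,P_2(y)\,\bigl(1+f_1(x)f_2(y)\bigr)$$

is a distribution with marginals P₁ and P₂. It satisfies the two added antecedents, because f_m depends only on the B_mC_m-coordinates.

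Given values c₁, c₂ of the C₁- and C₂-coordinates, the indicators of a₁ and a₂ have covariance

$$E_1[1_{a_1}f_1\mid c_1]\;E_2[1_{a_2}f_2\mid c_2]=E_1[f_1^2\mid c_1]\;E_2[f_2^2\mid c_2].$$

This is positive for suitable c₁ and c₂, and P(c₁, c₂) = P₁(c₁)P₂(c₂) > 0. ⊗

**IV** The same holds for DB and DB_f.

Indeed: let the relation R_m be a counterexample in which (a_m, c_m) and (b_m, c_m) occur but (a_m, b_m, c_m) does not. Let F_m consist of the rows with C_m-value c_m whose B_m-value occurs together with (a_m, c_m). Put

R = (R₁×R₂) ∖ (F₁×F₂).

Rows with values (b_m, c_m) lie outside F_m. Hence R projects onto R₁ and R₂, and both (a₁, c₁, c₂) and (a₂, c₁, c₂) occur in R. Rows with values (a_m, c_m) lie in F_m, so (a₁, a₂, c₁, c₂) does not occur. The added antecedents hold because membership in F_m depends only on the B_mC_m-coordinates. △

The closure of a set of antecedents cannot be computed in general, so it cannot serve as the model in the next lemma.

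**Lemma 3.** *From an implication ρ one can compute a model K(ρ) with the following properties.*

a) *K(ρ) ∈ 𝒦 iff ρ is invalid in 𝒦.*

b) *If ρ has a quasi-uniform counterexample, then K(ρ) is quasi-uniform.*

c) *If K(ρ) is jointly realizable, then some random vector satisfies the antecedents of ρ probabilistically and violates its consequent relationally.*

**Proof.** Let ρ be Σ → u over V. We may assume that Σ is symmetric and has no trivial members. If u is trivial or lies in Σ, take the empty model, which no vector realizes.

Otherwise let N consist of the pairs (S, 1) and (S, 2) with S ⊂ V. For U ⊂ N, let s(U) ⊂ V be the union of the first coordinates of its members. A *window* is a family of one of the two forms

- {S, T, S∪T}, where S, T ⊂ V;
- {A∪C, B∪C, C}, where ⟨A, B, C⟩ ∈ Σ ∪ {u}.

A subset of N is *local* if the first coordinates of its members all belong to one window.

The model K(ρ) contains all trivial triplets. A nontrivial triplet ⟨U, U′, W⟩ belongs to it iff its context is local, W ≠ ∅, and

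(3.1) s(U) ⊂ s(W), or s(U′) ⊂ s(W), or ⟨s(U)∖s(W), s(U′)∖s(W), s(W)⟩ ∈ Σ.

**I** A counterexample ξ yields a realization of K(ρ).

Indeed: adjoin fair bits γ and β_v (v∈V), independent of each other and of ξ. In the relational reading, adjoin all combinations of their values. Put

$$\eta_{(S,1)}=\eta_{(S,2)}=(\gamma,\beta_S,\xi_S).$$

A nontrivial triplet ⟨U, U′, W⟩ with W = ∅ fails because of γ. For W ≠ ∅ it holds iff

$$s(U)\cap s(U')\subset s(W)\quad\text{and}\quad \xi_{s(U)}\perp\xi_{s(U')}\mid\xi_{s(W)}.\tag{3.2}$$

Suppose that its context is local. If s(U∪W) and s(U′∪W) are comparable, both (3.1) and (3.2) say that s(U) or s(U′) lies in s(W). In a window of the first form they are always comparable, since each equals s(W) or S∪T.

If they are incomparable, the window has the second form, the two sets are A∪C and B∪C, and s(W) = C. Then both conditions say that ⟨A, B, C⟩ ∈ Σ, since ξ satisfies Σ and violates u.

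So the model of η agrees with K(ρ) on triplets with local context. By (2.3), the product of η with the parity vectors on all nonlocal sets has model exactly K(ρ). The construction preserves finiteness and quasi-uniformity. ⊗

Conversely, let η be any realization of K(ρ). Put

$$Z_S=(\eta_{(S,1)},\eta_{(S,2)}),\qquad Y_S=\eta_{(S,1)}\wedge\eta_{(S,2)}.$$

For each window 𝒲 and each S ∈ 𝒲, condition (3.1) and Lemma 1a) give

$$Z_S\perp [Z_T]_{T\in\mathcal W\setminus\{S\}}\mid Y_S .$$

Thus Lemma 1b) allows us to replace Z_S by Y_S in the statements used below, each of which lies within one window.

**II** Y_S is equivalent to the tuple formed by $Y_\emptyset$ and all $Y_{\{v\}}$ with v∈S.

Indeed: for S ⊊ T, (3.1) gives $\eta_{(S,1)}\perp\eta_{(S,2)}\mid Z_T$. Hence Y_S ⊥ Y_S | Z_T. Replacement and (2.2) give Y_S ≤ Y_T. For incomparable S and T we similarly get $Y_{S\cup T}\perp Y_{S\cup T}\mid (Z_S,Z_T)$, and two replacements give $Y_{S\cup T}\le (Y_S,Y_T)$. The claim follows by induction on card S. ⊗

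**III** The implication ρ has a counterexample.

Indeed: let ⟨A, B, C⟩ ∈ Σ ∪ {u}. By (3.1), $Z_{AC}\perp Z_{BC}\mid Z_C$ holds iff this triplet lies in Σ. After three replacements, the same is true of

$$Y_{AC}\perp Y_{BC}\mid Y_C.\tag{3.3}$$

Since $Y_\emptyset\le Y_C$, statement (3.3) holds iff it holds on every level set of $Y_\emptyset$. Choose a level set on which it fails for u, and condition on it in the probabilistic reading. By II, the restrictions of the functions $Y_{\{v\}}$ to this set form a counterexample. ⊗

This proves a) and b). For c), the functions Y_S are the same in both readings, so it suffices to choose a level set on which (3.3) fails relationally for u. △

## 4 MAIN RESULTS

**Proposition 1.**

a) *From implications ρ and σ one can compute an implication π which is valid in CIR iff ρ is, valid in DB iff σ is, and valid in DB_f iff σ is.*

b) *From models I and J one can compute a model K, over a larger index set, which lies in CIR iff I does, in DB iff J does, and in DB_f iff J does.*

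**Proof.** a) By Lemma 2 we may take π = (ρ ∨ ρ_R) & (σ ∨ ρ_P).

b) Each of the three classes is closed under intersection. Hence a model I ≠ T(N) belongs to a class iff all the implications I → u with u ∈ T(N)∖I are invalid in it. Let ρ_I be their disjunction. For I = T(N), let ρ_I be ∅ → 12|∅. In either case I belongs to a class iff ρ_I is invalid in it. Apply a) to ρ_I and ρ_J, and take K = K(π). △

We use two known theorems. Validity of implications in CIR is undecidable [10, Theorem 3]. Validity in DB and validity in DB_f are undecidable [7].

**Consequence 1.** *No algorithm decides whether a model promised to lie in DB_f is a CIR. No algorithm decides whether a model promised to be a CIR lies in DB, and the same holds for DB_f. Likewise, validity of an implication in either theory is undecidable under the promise that it is valid in the other.*

**Proof.** In Proposition 1a), fix one of ρ, σ and let the other vary. If the fixed implication is valid in all three classes, we obtain the last assertion. If it is invalid in all three, the models K(π) give the other assertions. △

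The □-rules in the next statement need not be regular in the sense of [15], or even computable.

**Consequence 2.** *Let 𝒟 be DB or DB_f. There is no finite system of □-rules such that a member of 𝒟 is a CIR iff it is closed under the system. Nor is there one such that a CIR belongs to 𝒟 iff it is closed under the system.*

**Proof.** Put 𝒞 = CIR ∩ 𝒟.

**I** For fixed r, validity in 𝒞 of implications with at most r antecedents is decidable.

Indeed: an index has one of four positions with respect to a triplet. So it has one of at most $4^{r+1}$ patterns with respect to the implication. Merge the indices having equal patterns. If only one remains, the consequent is trivial.

Grouping coordinates turns a counterexample to the original implication into one to the merged implication. Adding constant coordinates does the converse. In both operations the new model is determined by the old one, regardless of the reading, so membership in 𝒞 is preserved. Validity in 𝒞 is therefore given by a finite table. ⊗

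**II** Suppose that a system of either kind exists, and let r bound its numbers of antecedents. All its instances are valid in 𝒞. Hence a model of the ambient class belongs to 𝒞 iff it is closed under all implications with at most r antecedents that are valid in 𝒞. By I this condition is decidable, contrary to Consequence 1. △

A matroid is *entropic* if its rank function is a positive multiple of the entropy function of a discrete random vector. This property is undecidable [8, Theorem 1.2]. The matroids used in that proof, generalized Dowling geometries, are connected and have rank three.

**Consequence 3.** *No algorithm decides whether a model promised to lie in CIR ∩ DB_f is jointly realizable. The same holds for being quasi-uniform.*

**Proof.** Let M be a connected matroid of rank at least two on E, with rank function r, and fix e₀∈E. Define an implication ρ_M over E×{1, 2, 3}. Its consequent is ⟨(e₀, 1), (e₀, 2), ∅⟩, and its antecedents are

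- ⟨(e, m), all remaining indices, (e, m′)⟩ for e∈E and m ≠ m′;
- ⟨A×{1}, B×{2}, C×{3}⟩ for all A, B, C ⊂ E with r(AC) + r(BC) = r(ABC) + r(C).

Steps I and II adapt known arguments from [11] and [9].

**I** If M is entropic, then ρ_M has a quasi-uniform counterexample.

Indeed: let ξ represent M. Each e lies in a circuit with at least three elements; let f be another element of it. The probability of an occurring value of the circuit is the product of the marginal probabilities with any one factor omitted. Since ξ_e and ξ_f are independent, it follows that p(x_e) = p(x_f) for all their values. So ξ_e is uniform on a finite set. Every ξ_S is equivalent to an independent subfamily, hence ξ is quasi-uniform. Take three equal copies of each coordinate. ⊗

**II** If ρ_M has a probabilistic counterexample η, then M is entropic.

Indeed: any two copies of e are independent given the third, so their three pairwise meets are equivalent. Call this meet Y_e. By Lemma 1a) and (2.1), each copy is independent of all other coordinates given Y_e. By Lemma 1b), we may replace the copies by Y_e in the consequent and in the antecedents of the second kind.

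Thus $Y_{e_0}$ is nonconstant, independent sets of M give independent variables, and Y_S is equivalent to Y_B for every basis B of S. Computing the entropy of a circuit in two ways gives H(Y_e) = H(Y_f) for any two of its elements. By connectedness, $H(Y_S)=r(S)H(Y_{e_0})$. ⊗

**III** Put K = K(ρ_P & ρ_R & ρ_M). By Lemmas 2 and 3, K ∈ CIR ∩ DB_f. If M is entropic, K is quasi-uniform by I and Lemma 3b).

Conversely, let K be jointly realizable. By Lemma 3c), some random vector satisfies the antecedents of all three implications and relationally violates one of their consequents. This cannot be the consequent of ρ_P, which holds even probabilistically. It cannot be that of ρ_R, whose antecedents hold relationally. So ρ_M has a probabilistic counterexample, and M is entropic by II.

Both properties of K are therefore equivalent to M being entropic. △

## 5 FOUR AND FIVE VARIABLES

Let N = {i, j, k, l}. For a set function h, put

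Δ(xy|C) = h(xC) + h(yC) − h(xyC) − h(C).

If h is an entropy function, this vanishes exactly when xy|C holds. A *polymatroid* is a function h with h(∅) = 0, all Δ nonnegative, and h(N) ≥ h(N∖x) for all x. Every entropy function is a polymatroid.

The Ingleton expression has five forms [13], which can be checked by expansion:

$$\begin{aligned}
G_{ij}(h)&=\Delta(kl|i)+\Delta(kl|j)+\Delta(ij|\emptyset)-\Delta(kl|\emptyset)&&(5.1)\\
&=\Delta(kl|i)+\Delta(jk|l)+\Delta(ij|\emptyset)-\Delta(jk|\emptyset)&&(5.2)\\
&=\Delta(kl|i)+\Delta(jk|l)+\Delta(ij|k)-\Delta(jk|i)&&(5.3)\\
&=\Delta(ij|k)+\Delta(ij|l)+\Delta(kl|ij)-\Delta(ij|kl)&&(5.4)\\
&=\Delta(ij|k)+\Delta(jk|l)+\Delta(kl|ij)-\Delta(jk|il).&&(5.5)
\end{aligned}$$

The exchanges i↔j and k↔l produce fourteen forms in all. Their subtracted triplets are distinct, and their added triplets are the other ten elementary triplets.

A random vector is *linear* if its coordinates are linear maps of a uniform element of a finite vector space. Linear vectors are quasi-uniform. We quote two results.

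**(A)** A polymatroid on four elements for which all six Ingleton expressions are nonnegative is a nonnegative combination of entropy functions of linear vectors [13], [5]. Hence the zeros of Δ are the elementary triplets of a product of linear vectors.

**(B)** An entropy function with Δ(ij|∅) = Δ(ij|k) = 0 satisfies G_ij ≥ 0 [17].

In relational arguments we fix values x_i, x_j, … and say that a set S of indices *occurs* if x_S does.

**Lemma 4.** *In each of (5.2)–(5.5), the three added triplets imply the subtracted one in DB.*

**Proof.** Assume kl|i and jk|l, and let ij and ik occur. Choose x_l so that ijl occurs. Then ikl occurs, and then jkl. For (5.3), ij|k now gives ijk. For (5.2), start from x_j and x_k, choose x_i so that ik occurs, and obtain ij from ij|∅.

Case (5.4) is ρ_R. For (5.5), let ijl and ikl occur. Then jkl, ijk and ijkl occur, by jk|l, ij|k and kl|ij in turn. △

Form (5.1) behaves differently, even for quasi-uniform vectors.

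**Lemma 5.** *Some quasi-uniform vector satisfies ij|∅, kl|i, kl|j and kl|ij, and violates kl|∅.*

**Proof.** For lines L and L′ of the Fano plane, let F(L, L′) be the set of pairs of points (p, q) with p ∈ L∩L′ and q ∉ L∪L′. It has 12 elements if L = L′ and 2 otherwise. Fix maps $\varphi_{L,L'}$ of ℤ₁₂ onto F(L, L′) with fibres of equal size.

Choose L, L′ and s, t ∈ ℤ₁₂ independently and uniformly, and put

$$\xi_i=(L,s),\qquad \xi_j=(L',t),\qquad (\xi_k,\xi_l)=\varphi_{L,L'}(s+t).$$

Clearly ij|∅ and kl|ij hold, and subvectors containing both ξ_i and ξ_j are uniform.

Given (L, L′, s), the pair (ξ_k, ξ_l) is uniform on F(L, L′). Hence s is independent of (L, ξ_k, ξ_l), and the law of this triple is invariant under collineations. These act transitively on the triples consisting of a line, a point on it and a point off it. So all subvectors of (ξ_i, ξ_k, ξ_l) are uniform. Given ξ_i, the pair (ξ_k, ξ_l) is uniform on the product of L and its complement, which proves kl|i. The same argument applies to j.

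Finally, ξ_k and ξ_l each range over all seven points but never coincide. △

**Proposition 2.** *If card N ≤ 4, every common model over N is quasi-uniform. For card N = 4, the common models are the models of products of linear vectors and twelve others. Up to permutation of indices, the elementary triplets of the latter are*

(5.6) {ij|∅, kl|i, kl|j} *or* {ij|∅, kl|i, kl|j, kl|ij}.

**Proof.** By adding constant coordinates we may assume card N = 4. Let I be common, and let h be the entropy function of a probabilistic realization. If all Ingleton expressions of h are nonnegative, apply (A).

Otherwise let G_ij(h) = −ε < 0. Then none of the fourteen subtracted triplets is in I. By Lemma 4, I does not contain all three added triplets of any form except possibly (5.1).

**I** Suppose that I also misses an added triplet of (5.1). Define f by f(∅) = 0, f = 2 on singletons, f = 3 on pairs other than ij, and f = 4 elsewhere. For f, the ten added terms vanish and G_ij(f) = −1.

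Put g = h − εf. Then G_ij(g) = 0, and the added terms have the same values for g as for h. Each subtracted term for g thus equals a sum of three added terms, which is positive by assumption. Also g(N) − g(N∖x) = h(N) − h(N∖x). So g is a polymatroid, and Δ has the same zeros for g as for h.

For distinct pairs p, q ⊂ N, forms (5.1) and (5.2) give G_p(g) ≥ Δ(p|∅) − Δ(q|∅). Hence G_p(g) + G_q(g) ≥ 0. Taking q = ij shows that (A) applies to g, so I is the model of a product of linear vectors. ⊗

**II** Suppose that I contains ij|∅, kl|i and kl|j. Form (5.2) and its variants exclude jk|l, jl|k, ik|l and il|k. Result (B) excludes ij|k and ij|l. Only the two possibilities (5.6) remain. ⊗

**III** The vector of Lemma 5 has a common model and G_ij < 0. By II it realizes the larger set in (5.6). Its product with the parity vector on N realizes the smaller one. Neither model comes from a product of linear vectors, since those satisfy Ingleton's inequality. △

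**Proposition 3.** *If card N ≥ 5, some model in CIR ∩ DB_f over N is not jointly realizable.*

**Proof.** It suffices to treat N = {1, …, 5}, since further coordinates can be constant. Put

Σ = {12|4, 23|4, 14|3, 34|12, 14|23, 23|5, 35|1}, u = 34|1.

**I** Some quasi-uniform vector satisfies Σ and violates every elementary triplet outside Σ ∪ {u}.

Indeed: the contexts in Σ are 124, 234, 134, 1234, 235 and 135. Take the parity vectors on all other sets with at least three elements. By (2.3) they satisfy Σ. They remove all elementary triplets with those other contexts. The one on 123 also removes 12|34, 13|24 and 23|14.

Next consider a vector whose coordinates in S equal one fair bit, the others being constant. It violates xy|C iff x, y ∈ S and C∩S = ∅. The following choices satisfy Σ and remove all remaining unwanted triplets.

| S | triplets removed |
|---|---|
| N | all xy∣∅ |
| 13 | 13∣4, 13∣5 |
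| 24 | 24∣1, 24∣3, 24∣13 |
| 15 | 15∣3 |
| 25 | 25∣3 |
| 134 | 14∣2, 34∣2 |
| 135 | 35∣2 |

Take the product of all these vectors. ⊗

**II** The implication Σ → u is invalid in CIR.

Indeed: put ξ₄ = ξ₂ and ε = 1/4. Give (ξ₁, ξ₂, ξ₃, ξ₅) ∈ {−1, 1}⁴ the distribution

$$\tfrac1{16}\bigl[1+\varepsilon(x_1x_3+x_1x_5+x_2x_5)+\varepsilon^2x_3x_5+\varepsilon^3x_2x_3+\varepsilon^4x_1x_2\bigr].$$

First and third moments vanish. So for distinct a, b, c ∈ {1, 2, 3, 5}, the triplet ab|c holds iff E[ξ_aξ_b] = E[ξ_aξ_c]·E[ξ_bξ_c]. Thus 12|3, 23|5 and 35|1 hold, and 23|1 fails. Since ξ₄ = ξ₂, all of Σ holds and u fails. ⊗

**III** It is also invalid in DB_f.

Indeed: let the fifth coordinate be constant, and let the first four run through

0000, 0010, 1010, 0100, 1110, 0101.

Only one row has x₄ = 1. Among the other rows, both (x₁, x₂) and (x₂, x₃) take all four values. This gives 12|4, 23|4 and 23|5. In each remaining triplet of Σ, every value of the condition makes one side constant. For x₁ = 0, the values x₃ = 1 and x₄ = 1 both occur, but not together. ⊗

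Taking products with the vector from I, we obtain one model in CIR ∩ DB_f whose elementary triplets are exactly Σ. The last step shows that it is not jointly realizable.

**IV** Every random vector satisfying Σ satisfies u relationally.

Indeed: fix x₁, x₃, x₄ such that 13 and 14 occur. Choose x₂ so that 124 occurs, and x₅ so that 125 occurs. By 35|1 and 23|5, the sets 135 and 235 occur. In particular P(x₃ | x₂) > 0.

Let A and C be the sets of values of ξ₁ and of ξ₃, respectively, that occur with x₄. If (ξ₁, ξ₂, ξ₃) takes a value (y, x₂, z) with y∈A, then 12|4 and 34|12 show that (y, x₂, z, x₄) occurs. Hence z∈C, and so

(5.7) P(ξ₁∈A | x₂) ≤ P(ξ₃∈C | x₂).

Let z and w range over the values of ξ₃ and ξ₄. Using 12|4 and 14|3, and then 23|4, we get

$$P(\xi_1\in A\mid x_2)=\sum_{z,w}P(\xi_1\in A\mid z)\,P(z\mid w)\,P(w\mid x_2)=\sum_z P(\xi_1\in A\mid z)\,P(z\mid x_2).$$

By 14|3, P(ξ₁∈A | z) = 1 for z∈C. These terms alone reach the bound (5.7), so all other terms vanish. The term z = x₃ is positive, because x₁∈A and 13 occurs. Therefore x₃∈C, and 14|3 shows that 134 occurs. △

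## 6 CONCLUDING REMARKS

We asked how much conditional independence and EMVD have in common. By Propositions 2 and 3, the quasi-uniform distributions pointed out in [15] explain every coincidence precisely up to four variables. By Consequence 2, the discrepancy found in [15] cannot be removed by adding finitely many rules to either theory. By Consequences 1 and 3, neither the common models nor the quasi-uniform ones among them can be recognized effectively.

The undecidability results need index sets of unbounded size, since each fixed N has only finitely many models. We have not determined whether every jointly realizable model is quasi-uniform. By Proposition 2, a counterexample would need at least five variables.
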